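\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Constant Envelope Signaling in $2\times2$ MIMO Channels: A Correction, and a Short Proof of Finite Support for a Restricted Range of Envelopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Rassouli and Clerckx concerns the Gaussian channel with matrix $\mathrm{diag}\{\lambda,1\}$, $\lambda>1$, and inputs of constant norm $R$. It states that the optimal input is unique, is characterized by an equality on its support and a strict inequality elsewhere, and has finitely many mass points. This paper corrects the statement and gives a short proof of part of it. Uniqueness and the characterization with a non-strict inequality are proved for all $\lambda>1$ and $R>0$. The strict inequality is shown to fail at some $R$ for every $\lambda>1$. Finiteness is proved for $R<\sqrt{\lambda^2-1}/7$, and also for $R^2\leq M(\lambda^2-1)$ when $\lambda$ is close enough to one, depending on $M$. Finiteness for all $\lambda$ and $R$ is not proved here. The growth estimates used in two earlier proofs of finiteness are shown to be false.
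\end{abstract}

\section{Introduction}\label{intro}
Smith \cite{Smith} proved that finitely many mass points achieve the capacity of the scalar Gaussian channel with a bounded input. For an input confined to a disc or a ball, with an identity channel matrix, the points become finitely many concentric circles \cite{Shamai} or spheres \cite{RCball}. Less is known without rotational symmetry. General results on vector Gaussian channels, such as \cite{Chan} and \cite{Eisen}, confine the optimal input to a thin set, which need not be finite.

Rassouli and Clerckx \cite{RC} studied the matrix $\mathrm{diag}\{\lambda,1\}$, $\lambda>1$, with the input on a circle of radius $R$. Their theorem asserts uniqueness of the optimal input, necessary and sufficient conditions for it, and finiteness of its support. The closest later work is that of Dytso, Barletta and Kramer \cite{DBK} on the peak power constraint. They show that for $\lambda R<\sqrt2$ the optimal input lies on the circle, so that the two problems coincide, and they state finiteness in that range.

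The present paper falls short of a simpler proof of the whole theorem of \cite{RC}, in two respects. First, the strict inequality in that theorem is false at certain values of $R$. This is easily repaired, and the corrected conditions and uniqueness are proved below for all parameters. Second, finiteness is obtained only for a restricted set of pairs $(\lambda,R)$. This set contains all pairs with $R<\sqrt{\lambda^2-1}/7$, hence all small envelopes for a given channel and all large condition numbers for a given envelope.

Both \cite{RC} and \cite{DBK} follow Smith's plan. An infinite support makes an analytic function constant, and a contradiction is sought in the growth of its continuation far from the input set. In both papers, a certain term of this continuation is claimed to grow at most linearly. Section \ref{two} shows that the term can grow exponentially, so neither argument establishes finiteness, and we know of no valid proof for all parameters. We keep the first step of the plan and find the contradiction in the real plane. If the function were constant, the conditional mean estimator would be almost unbiased near the end of its range, and elementary inequalities exclude this when $R<\sqrt{\lambda^2-1}/7$.

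Section \ref{sm} fixes the notation and Section \ref{main} states the results. The main proof is in Section \ref{proof}. Section \ref{asym} treats channels close to the identity at low SNR. Section \ref{two} contains the counterexamples, and Section \ref{conc} concludes.

\section{System model}\label{sm}
The channel is
\begin{equation}
\mathbf Y=\bH\mathbf X+\bW,\qquad \bH=\mathrm{diag}\{\lambda,1\},\qquad \|\mathbf X\|=R,
\end{equation}
where $\lambda>1$, $R>0$, and $\bW\sim N(\mathbf 0,\mathbf I_2)$ is independent of $\mathbf X$. Put
\begin{equation}
a=\lambda R,\qquad b=R,\qquad \delta=\lambda^{-2},\qquad k=1-\delta .
\end{equation}
The noiseless output $\mathbf S=\bH\mathbf X$ lies on the ellipse $\cE$ traced by $\bs(\theta)=(a\cos\theta,b\sin\theta)$. On this ellipse, $\|\bs\|^2=b^2+ks_1^2$. If $\mathbf S$ has law $\mu$, the output density is $f_\mu(\by)=\frac1{2\pi}\int e^{-\|\by-\bs\|^2/2}d\mu(\bs)$, and
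\begin{equation}\label{dom}
e^{-(\|\by\|+a)^2/2}\leq 2\pi f_\mu(\by)\leq e^{-\|\by\|^2/2+a\|\by\|}.
\end{equation}
Define
\begin{equation}
D_\mu(\bs)=-\E\ln f_\mu(\bs+\bW)\quad(\bs\in\mathbb R^2),\qquad h(\mu)=\int D_\mu\,d\mu .
\end{equation}
Then $h(\mu)$ is the differential entropy of $\mathbf Y$, and $I(\mathbf X;\mathbf Y)=h(\mu)-\ln(2\pi e)$.

In \cite{RC}, an input is specified by the CDF $F$ of $X_1$ on $[-R,R]$, and $X_2=\pm\sqrt{R^2-X_1^2}$ has an independent fair sign. These inputs correspond one-to-one to the laws $\mu$ that are invariant under $s_2\mapsto-s_2$. For them, $D_\mu$ is even in $s_2$, and the output entropy and the marginal entropy density are
\begin{equation}
h(\mathbf Y;F)=h(\mu),\qquad \tilde h_{\mathbf Y}(x;F)=D_\mu\big(\lambda x,\sqrt{R^2-x^2}\big).
\end{equation}
The optimization problem is
\begin{equation}\label{opt}
C(R)=\sup_F h(\mathbf Y;F)-\ln(2\pi e).
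\end{equation}

\section{Main results}\label{main}
Write $\epsilon(F)$ for the support of $F$, that is, its set of points of increase.

\textbf{Theorem 1.} For all $\lambda>1$ and $R>0$, problem (\ref{opt}) has exactly one maximizer $F^*$. A distribution $F$ equals $F^*$ if and only if
\begin{align}
\tilde h_{\mathbf Y}(x;F)&=h(\mathbf Y;F)\qquad\forall x\in\epsilon(F),\label{kkt1}\\
\tilde h_{\mathbf Y}(x;F)&\leq h(\mathbf Y;F)\qquad\forall x\in[-R,R]\setminus\epsilon(F).\label{kkt2}
\end{align}
If, in addition,
\begin{equation}\label{hyp}
R^2<\frac{\lambda^2-1}{\min\{3\lambda^2-1,\ 49\}},
\end{equation}
then $\epsilon(F^*)$ is finite, and for $F=F^*$ the inequality (\ref{kkt2}) is strict at all but finitely many $x$.

Condition (\ref{hyp}) allows arbitrarily many mass points. Indeed, for fixed $R$ it holds for all large $\lambda$, while $\ln(2|\epsilon(F^*)|)\geq C(R)\to\infty$ as $\lambda\to\infty$. Near the identity channel, the constant in (\ref{hyp}) can be improved at will.

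\textbf{Theorem 2.} For every $M>0$ there is $\lambda_M>1$ such that $\epsilon(F^*)$ is finite whenever $1<\lambda<\lambda_M$ and $R^2\leq M(\lambda^2-1)$.

The theorem of \cite{RC} has a strict inequality in (\ref{kkt2}). That form cannot be retained.

\textbf{Theorem 3.} For every $\lambda>1$ there is $R>0$ such that $\epsilon(F^*)=\{-R,R\}$ and $\tilde h_{\mathbf Y}(0;F^*)=h(\mathbf Y;F^*)$.

\section{Proof of Theorem 1}\label{proof}
Propositions 1 and 2 are standard, and their proofs are included for completeness. They give the optimality conditions and reduce finiteness to showing that one function is not constant. Proposition 3 provides two inequalities, from which Proposition 4 deduces the non-constancy.

\textbf{Proposition 1.} The entropy $h$ has a unique maximizer $\mu^*$ among all laws on $\cE$. A law $\mu$ equals $\mu^*$ if and only if $D_\mu\leq h(\mu)$ on $\cE$. In that case, equality holds on the support of $\mu$.
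\begin{proof}
The laws on $\cE$ form a weakly compact set, and $h$ is weakly continuous by (\ref{dom}) and dominated convergence. Hence a maximizer exists. For any laws $\mu$ and $\nu$, we have the classical identity (cf. \cite{Topsoe})
\begin{equation}\label{kl}
\int D_\mu\,d\nu-h(\nu)=\int f_\nu\ln\frac{f_\nu}{f_\mu}\,d\by\geq0 .
\end{equation}
Equality forces $f_\nu=f_\mu$, and so $\nu=\mu$, since the Gaussian characteristic function has no zeros. Thus $D_\mu\leq h(\mu)$ on $\cE$ implies $h(\nu)<h(\mu)$ for all $\nu\neq\mu$.

Conversely, let $\mu$ be a maximizer and let $\bs\in\cE$. For $0<t<1$, let $\mu_t$ give weight $1-t$ to $\mu$ and weight $t$ to the point $\bs$. By (\ref{kl}),
\[
h(\mu)\geq h(\mu_t)=(1-t)\int D_{\mu_t}d\mu+tD_{\mu_t}(\bs)\geq(1-t)h(\mu)+tD_{\mu_t}(\bs).
\]
Hence $D_{\mu_t}(\bs)\leq h(\mu)$, and letting $t\to0$, using (\ref{dom}), gives $D_\mu(\bs)\leq h(\mu)$. Uniqueness now follows from the first paragraph. Finally, the continuous function $h(\mu)-D_\mu$ is nonnegative on $\cE$ and has $\mu$-integral zero, so it vanishes on the support.
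\end{proof}

By uniqueness, $\mu^*$ is symmetric about both axes, so it corresponds to a CDF $F^*$. This proves the first two assertions of Theorem 1. From now on, $f=f_{\mu^*}$ and $D=D_{\mu^*}$.

\textbf{Proposition 2.} Either $D$ is constant on $\cE$, or it equals $h(\mu^*)$ at only finitely many points of $\cE$.
\begin{proof}
We use the angle as the variable, as in \cite[Section VI]{RC}:
\[
D(\bs(\theta))=-\frac1{2\pi}\int e^{-\frac12(y_1-a\cos\theta)^2-\frac12(y_2-b\sin\theta)^2}\ln f(\by)\,d\by .
\]
By (\ref{dom}), the integral converges locally uniformly for complex $\theta$, so it defines an entire function. A non-constant entire function takes each value finitely often on $[0,2\pi]$.
\end{proof}

Put $g(\by)=e^{\|\by\|^2/2}f(\by)=\frac1{2\pi}\int e^{\by\cdot\bs-\|\bs\|^2/2}d\mu^*(\bs)$ and
\begin{equation}\label{defu}
u(\bs)=\E\ln g(\bs+\bW)=1+\tfrac12\|\bs\|^2-D(\bs).
\end{equation}
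Subscripts on $u$, and on the function $v$ below, denote partial derivatives. Let $\be=(1,0)$.

\textbf{Proposition 3.} The function $u$ is convex, and $\psi=a-u_1$ is positive. For all $\bs\in\mathbb R^2$ and $t\in\mathbb R$,
\begin{align}
\frac{u_{11}(\bs)}{a^2}+\frac{u_{22}(\bs)}{b^2}&\leq1-\frac{u_1(\bs)^2}{a^2},\label{var}\\
\psi(\bs-t\be)&\geq\psi(\bs)\exp\Big(\frac{u_{11}(\bs)}{\psi(\bs)}\,t-\frac{t^2}2\Big).\label{logc}
\end{align}
\begin{proof}
Differentiation shows that the gradient of $\ln g$ is $\mathbf m(\by)=\E[\mathbf S\,|\,\mathbf Y=\by]$ and its Hessian is $\mathbf V(\by)=\mathrm{Cov}(\mathbf S\,|\,\mathbf Y=\by)$. These are the identities of Tweedie \cite{Robbins} and Hatsell and Nolte \cite{HN}, applied to this channel in \cite{DBK}. Both quantities are bounded, so $\nabla u(\bs)=\E\,\mathbf m(\bs+\bW)$ and $\nabla^2u(\bs)=\E\,\mathbf V(\bs+\bW)$. In particular, $u$ is convex.

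Since $\mathbf S\in\cE$, we have $(V_{11}+m_1^2)/a^2+(V_{22}+m_2^2)/b^2=1$. Dropping $m_2^2$, averaging, and applying Jensen's inequality gives (\ref{var}).

The symmetric law $\mu^*$ is not concentrated at $(a,0)$, so $m_1<a$ and $\psi>0$. Shifting the Gaussian density gives
\[
e^{t^2/2}\,\psi(\bs-t\be)=\E\big[(a-m_1(\bs+\bW))\,e^{-tW_1}\big].
\]
By H\"older's inequality, the logarithm of this expression is convex in $t$. It therefore lies above its tangent at $t=0$, whose slope is $u_{11}(\bs)/\psi(\bs)$. This is (\ref{logc}).
\end{proof}

\textbf{Proposition 4.} Under (\ref{hyp}), $D$ is not constant on $\cE$.
\begin{proof}
Suppose that it is. By (\ref{defu}), there is a constant $c$ such that
\begin{equation}\label{defv}
v(\bs)=u(\bs)-\tfrac k2s_1^2-c
\end{equation}
vanishes on $\cE$. Since $v$ is convex along vertical chords, $v\leq0$ inside $\cE$.

Consider the point $\bp=(a^2,b^2)/\sqrt{a^2+b^2}$ of $\cE$, where the outward normal has direction $(1,1)$. Note that $p_1=a/\sqrt{1+\delta}$. Derivatives without an argument are taken at $\bp$. As $v$ is zero on $\cE$ and nonpositive inside, $v_1=v_2\geq0$. Differentiating $v(\bs(\theta))=0$ twice and using $\bs''=-\bs$ gives
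\[
(\bs')^T\,\nabla^2v\;\bs'=\bp\cdot\nabla v\geq0,
\]
where $\bs'$ is parallel to $(1,-1)$. In terms of the convex function $u$, these two facts give
\begin{equation}\label{key}
u_1\geq kp_1,\qquad k\leq u_{11}-2u_{12}+u_{22}\leq\big(\sqrt{u_{11}}+\sqrt{u_{22}}\big)^2 .
\end{equation}
By the first of these and (\ref{var}),
\begin{equation}\label{var2}
\frac{u_{11}}{a^2}+\frac{u_{22}}{b^2}\leq1-\frac{(1-\delta)^2}{1+\delta}=\frac{\delta(3-\delta)}{1+\delta}.
\end{equation}
By the second and the Cauchy--Schwarz inequality,
\begin{equation}\label{first}
k\leq(a^2+b^2)\,\frac{\delta(3-\delta)}{1+\delta}=R^2(3-\delta),
\end{equation}
that is, $R^2\geq(\lambda^2-1)/(3\lambda^2-1)$. This contradicts (\ref{hyp}) unless $3\lambda^2-1>49$.

In the remaining case, we have $\delta<0.06$, $k>0.94$ and $\delta R^2<k/49$. From (\ref{var2}) we get $u_{22}\leq3\delta R^2<k/16$, so (\ref{key}) gives $u_{11}>9k/16>1/2$. Also, since $(1+\delta)^{-1/2}\geq1-\delta/2$,
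\[
\psi(\bp)\leq a-kp_1\leq\tfrac32a\delta=\tfrac32\sqrt{\delta}\,R<\tfrac3{14}\sqrt k .
\]
Hence $\beta=u_{11}/\psi(\bp)$ satisfies $\beta>\frac{21}8\sqrt k>\frac52$.

By (\ref{first}), $p_1^2=R^2/(\delta(1+\delta))\geq k/(3\delta(1+\delta))>1$. Thus $\bp-2\be$ lies inside $\cE$, and $v(\bp-2\be)\leq0=v(\bp)$. Since $\psi(\bs)=a-ks_1-v_1(\bs)$, it follows that
\begin{equation}\label{upper}
\int_0^2\psi(\bp-t\be)\,dt=2(a-kp_1)+2k+v(\bp-2\be)<\frac37+2<\frac52 .
\end{equation}
On the other hand, (\ref{logc}) and the bound $t^2/2\leq t$ on $[0,2]$ give
\begin{equation}\label{lower}
\int_0^2\psi(\bp-t\be)\,dt\geq u_{11}\,\frac{e^{2(\beta-1)}-1}{\beta(\beta-1)}>\frac12\cdot\frac{e^3-1}{15/4}>\frac52 .
\end{equation}
Here the fraction involving $\beta$ is increasing for $\beta\geq5/2$, because its logarithmic derivative exceeds $2-\frac1\beta-\frac1{\beta-1}>0$. The bounds (\ref{upper}) and (\ref{lower}) are incompatible.
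\end{proof}

By Propositions 2 and 4, under (\ref{hyp}) the equation $\tilde h_{\mathbf Y}(x;F^*)=h(\mathbf Y;F^*)$ has finitely many solutions in $[-R,R]$. They include all points of $\epsilon(F^*)$, which proves Theorem 1.

\section{Asymptotic behavior}\label{asym}
Near the identity channel and at low SNR, constancy of $D$ would force a bounded random variable to have Gaussian cumulants.

\begin{proof}[Proof of Theorem 2]
Suppose that the theorem fails for some $M$. By Proposition 2, there is a sequence of pairs $(\lambda,R)$ with $\lambda\downarrow1$ and $R^2\leq M(\lambda^2-1)$ for which $D$ is constant on $\cE$. In particular, $R\to0$.

For the $n$-th pair, let $\boldsymbol\xi_n$ have the conditional law of $\mathbf X/R$ given $\mathbf Y=\mathbf 0$. Passing to a subsequence, $\boldsymbol\xi_n$ converges in law to a random unit vector $\boldsymbol\xi$. Define
\[
L_n(\mathbf t)=\ln\E e^{\mathbf t\cdot\boldsymbol\xi_n},\qquad L(\mathbf t)=\ln\E e^{\mathbf t\cdot\boldsymbol\xi},\qquad \Lambda_n(\mathbf t)=\E L_n(\bH^2\mathbf t+R\bH\bW).
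\]
At any point of $\mathbb R^2$, a derivative of $L_n$ of order $j\geq1$ is a cumulant of a law on the unit circle. It is therefore bounded by a constant depending only on $j$. Hence the derivatives of $\Lambda_n$ of each positive order are bounded uniformly in $n$ and $\mathbf t$. Since $\bH\to\mathbf I_2$ and $R\to0$, their values at $\mathbf 0$ converge to those of $L$.

We have $\ln g(\by)=\ln g(\mathbf 0)+L_n(R\bH\by)$. So the vanishing of (\ref{defv}) on $\cE$ means that, for some constant $c_n$,
\[
\Lambda_n(R^2\cos\theta,R^2\sin\theta)=c_n+\tfrac14(\lambda^2-1)R^2\cos2\theta .
\]
Fix $j\geq1$. Expand the left side by Taylor's formula to degree $j$, multiply by $e^{ij\theta}$, and average over $\theta$. The terms of degree less than $j$ average to zero, which leaves
\[
\frac{R^{2j}}{2^jj!}\,(\partial_1+i\partial_2)^j\Lambda_n(\mathbf 0)+O(R^{2j+2})=
\begin{cases}(\lambda^2-1)R^2/8,&j=2,\\ 0,&j\neq2.\end{cases}
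\]
Divide by $R^{2j}$ and pass to the limit. The numbers $\kappa_j=(\partial_1+i\partial_2)^jL(\mathbf 0)$ vanish for $j\neq2$, while $\kappa_2=\lim(\lambda^2-1)/R^2\geq1/M$.

Let $Z$ be $\boldsymbol\xi$ regarded as a complex number. Then $\kappa_j$ is the $j$-th derivative at $z=0$ of $L(z,iz)=\ln\E e^{zZ}$. Thus $\E e^{zZ}=e^{\kappa_2z^2/2}$ near $z=0$, and hence for all $z\in\mathbb C$. Since $\kappa_2>0$, this contradicts $|\E e^{zZ}|\leq e^{|z|}$.
\end{proof}

\section{Analysis of two-point inputs}\label{two}
Let $\varphi$ be the standard normal density on $\mathbb R$. All the counterexamples come from the even entire function
\begin{equation}
U_r(z)=\int_{-\infty}^{\infty}\varphi(y-z)\ln\cosh(ry)\,dy,\qquad r>0 .
\end{equation}
Its second derivative is the convolution of $\varphi$ with $q_r(y)=r^2/\cosh^2(ry)$.

\subsection{The strict inequality}
The value of $R$ found below solves the threshold equation studied numerically in \cite[Section VII]{RC}. The reduction to the endpoints of an interval appears in the proof of \cite[Theorem 2]{DBK}. For the same phenomenon in the scalar and quadrature channels, see \cite{Ugolini}.

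\begin{proof}[Proof of Theorem 3]
Let $F$ put mass $1/2$ at each of $\pm R$. Up to an additive constant, $\tilde h_{\mathbf Y}(x;F)$ equals $d(\lambda x)$, where $d(t)=kt^2/2-U_a(t)$. For $t\geq0$,
\[
d'''(t)=-\int_0^\infty q_a'(y)\,[\varphi(y-t)-\varphi(y+t)]\,dy\geq0 .
\]
Thus $d'$ is convex on $[0,\infty)$ and vanishes at $0$, so it can change sign there only from negative to positive. Consequently, the maximum of the even function $d$ on $[-a,a]$ is $\max\{d(0),d(a)\}$.

Fix $\lambda$. The difference $d(a)-d(0)$ is continuous in $R$. Since $U_a''\leq a^2$, it is at least $(ka^2-a^4)/2$, which is positive for small $R$. Since $|t|-\ln2\leq\ln\cosh t\leq|t|$, it is at most $-a^2/2+a+\ln2$, which is negative for large $R$. Hence $d(a)=d(0)$ for some $R>0$. For this $R$, the distribution $F$ satisfies (\ref{kkt1}) and (\ref{kkt2}), so $F=F^*$, and equality holds in (\ref{kkt2}) at $x=0$.
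\end{proof}

\subsection{The earlier growth estimates}
The Fourier transform of $q_r$ is $\pi\omega/\sinh(\pi\omega/(2r))$. By Fourier inversion and analytic continuation,
\[
U_r''(z)=\int_0^\infty\frac{\omega\cos(\omega z)}{\sinh(\pi\omega/(2r))}\,e^{-\omega^2/2}\,d\omega,\qquad z\in\mathbb C .
\]
Integrating twice and using $U_r'(0)=0$, we obtain, for real $\sigma$,
\begin{equation}\label{growth}
U_r(0)-U_r(i\sigma)=\int_0^\infty\frac{\cosh(\omega\sigma)-1}{\omega\sinh(\pi\omega/(2r))}\,e^{-\omega^2/2}\,d\omega\geq c_r(\cosh\sigma-1),
\end{equation}
where $c_r>0$ comes from the range $1\leq\omega\leq2$. So $|U_r(i\sigma)|$ grows at least exponentially.

The finiteness proof in \cite{RC} rests on the bound $|I|=O(x)$ as $x\to\infty$ for the integral $I$ in its equation (39).\footnote{Equation and lemma numbers of \cite{RC} and \cite{DBK} refer to the arXiv versions.} Up to a constant, $I$ is the continuation of $u(\lambda x,\sqrt{R^2-x^2})$ to $x>R$. The derivation of the bound does not use optimality, so it would apply to every input distribution. However, for $X_1\equiv0$ we have $I=U_R(i\sqrt{x^2-R^2})$, and (\ref{growth}) contradicts the bound. The faulty steps are the approximations (49) and (52) there. They replace an oscillatory integral by one of size about $e^{-x^2/2}$, without bounding the error on that scale.

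The finiteness proof in \cite{DBK} rests on its Lemmas 5 and 6. Together they assert that, for the optimal input, the same function of $x$ has an analytic continuation of at most linear growth along the imaginary axis. The equiprobable input $X_1=\pm R$ is optimal for small and sufficiently thin ellipses by \cite[Theorem 2]{DBK}. For this input the continuation is $U_a(\lambda x)$, up to a constant, and (\ref{growth}) again contradicts the assertion.

These examples invalidate the two arguments. They do not disprove finiteness.

\section{Conclusion}\label{conc}
For constant envelope signaling over the channel $\mathrm{diag}\{\lambda,1\}$ with $\lambda>1$, the optimal input is unique and is characterized by (\ref{kkt1}) and (\ref{kkt2}). The inequality in (\ref{kkt2}) cannot in general be made strict. The support is finite under (\ref{hyp}), in particular for $R<\sqrt{\lambda^2-1}/7$, and in the near-identity range of Theorem 2. For the other values of $\lambda$ and $R$, finiteness is left open. By Proposition 2, it would follow from a proof that the optimal marginal entropy density is never constant on $[-R,R]$.

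\end{document}
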